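\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
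\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Local Voltage Regulation Minimizes No Voltage Cost\\
on Large Linearized Feeders\\
with Skewed Inter-Phase Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-phase feeders, the equilibrium of a local reactive power control rule minimizes a cost of the voltage profile, and inverters may update asynchronously. Whether such a cost exists in multiphase feeders has been an open question. It is settled here for the linearized three-phase model and for voltage costs that do not change with the loads or the inverter limits. Suppose that lines come from a finite catalog, have lengths in a fixed range, and have positive-definite sensitivities, positive mutual resistances, and non-negative mutual reactances. On every radial feeder with sufficiently many buses, whatever its topology, the rule ranks some voltage profiles in a cycle. Hence no cost, convex or not, has the equilibria as its unique minimizers. On the same feeders, and for every small step size, the deadband-free rule is destabilized by some periodic schedule with bounded update intervals. Asymmetry alone is not the cause: on a fixed feeder with small enough mutual resistances, the deadband-free equilibrium is the unique minimizer of a norm. The general size threshold is not explicit, but five sections of a standard underground cable already exhibit both failures. Processing the three phases of a bus jointly restores a cost if one line configuration is used, yet it can fail to restore asynchronous stability if two are mixed.
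\end{abstract}

\section{Introduction}\label{sec:intro}
Inverters can regulate voltage without communicating, by adjusting their reactive injections in response to local voltage readings. For single-phase grids, this practice is justified by one structural fact: the equilibrium of the local rules minimizes a cost of the voltage profile plus a cost of reactive power~\cite{FCL13,KZGB,ZhuLiu,Zhou}. The voltage cost is the same for all loads and all inverter limits. It tells the operator what the inverters accomplish together. It is also a Lyapunov function, so inverters need no common clock: any bounded update intervals are tolerated at the synchronous step size~\cite{LiuShiZhu}. Local rules have known limitations even in this setting~\cite{Cavraro}, but what they optimize is well understood.

Actual feeders are multiphase. Kekatos, Zhang, Giannakis, and Baldick showed that the sensitivity of voltages to reactive injections then remains positive-definite but loses its symmetry~\cite{KZGB}. They proved that their synchronous rule still reaches an equilibrium. They left open whether this point minimizes a voltage regulation problem, and they suggested processing the phases of each bus jointly. Later work on rule design did not find such a problem either~\cite{GuptaA}, and lists the characterization of multiphase equilibria as a research direction~\cite{GuptaB}. Harmful cross-phase effects have been observed in simulations~\cite{Cross}. Asymmetry easily excludes quadratic costs, but it does not decide the question for general costs.

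This work answers the question under the linearized model of~\cite{KZGB}, for voltage costs that are independent of loads and limits (Section~\ref{sec:model}). There are four results. First, on any feeder with coupled phases, the deadband-free rule minimizes such a cost exactly when it tolerates asynchronous updates at small step sizes (Theorem~\ref{th:dichotomy}). Second, both properties hold on a fixed feeder if its mutual resistances are small enough, although the cost is generally not quadratic (Theorem~\ref{th:weak}). Third, both properties fail on \emph{every} sufficiently large feeder whose lines lie in a compact convex class of skewed lines (Theorem~\ref{th:large}). This is the main result. Positive mutual resistances and non-negative mutual reactances make a line skewed, and the absence of a cost extends to the droop curves of~\cite{IEEE1547}. Fourth, Section~\ref{sec:remedies} examines two remedies, namely per-bus processing and tighter synchronization. Section~\ref{sec:examples} shows that the failures occur on small feeders with standard line data.

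Several classical ideas are used. Ruling out a cost through a cycle of observed choices comes from revealed preference theory~\cite{Houthakker} and potential games~\cite{Monderer}. Extremal norms and the passage between norms and spectral radii of matrix products go back to~\cite{RotaStrang,BergerWang}. That slowly turning projections can rotate a vector almost without loss is familiar from~\cite{Kopecka}, and the Ces\`aro matrix that arises below was analyzed in~\cite{BHS}. For symmetric matrices, the finite-length bound behind Theorem~\ref{th:weak} is known~\cite{Gunturk}. The classical divergence result for chaotic relaxation~\cite{Chazan} relies on outdated data. Here every update uses the current voltage.

\emph{Notation:} Boldface letters denote vectors and matrices, and $j=\sqrt{-1}$. Vector $\be_i$ is the $i$-th canonical vector, and $\bE_\cI$ has columns $\{\be_i\}_{i\in\cI}$. Also, $\bu_\cI:=\bE_\cI^\top\bu$ and $\bX_{\cI\cI}:=\bE_\cI^\top\bX\bE_\cI$. The spectral radius is $\rho(\cdot)$. A real matrix $\bX$ is called positive-definite if $\bX+\bX^\top\succ\mb 0$. It is irreducible if no simultaneous permutation of rows and columns makes it block triangular. Proofs are in the Appendix.

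\section{Grid and Controller Modeling}\label{sec:model}
\subsection{Modeling of Multi-Phase Grids}
A feeder is a tree with three-phase buses $0,\ldots,N$. Bus $0$ is the substation, and bus $1$ is its only child; separate substation branches do not interact. Line $k$ feeds bus $k$. If its phase impedances are $r^{\phi\psi}+jx^{\phi\psi}$, its \emph{line matrix} is
\begin{equation*}
\bB_k:=\begin{bmatrix}
2x^{11}&-x^{12}-s^{12}&-x^{13}+s^{13}\\
-x^{12}+s^{12}&2x^{22}&-x^{23}-s^{23}\\
-x^{13}-s^{13}&-x^{23}+s^{23}&2x^{33}
\end{bmatrix}
\end{equation*}
where $s^{\phi\psi}:=\sqrt3\,r^{\phi\psi}$. As in~\cite{KZGB}, all line matrices are assumed positive-definite throughout.

A bus-phase pair is called a \emph{node}, and there are $n:=3N$ nodes. Let $\bq$ collect the inverter reactive injections, and $\bu$ the deviations of squared voltage magnitudes from nominal. The linearized model of~\cite{GanLow,KZGB} is
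\begin{equation}\label{eq:model}
\bu=\bX\bq+\bw,\qquad \bX_{kl}=\sum_{e\in\mathcal P_k\cap\mathcal P_l}\bB_e .
\end{equation}
Here $\bX_{kl}$ is the $3\times3$ block for buses $k$ and $l$, and $\mathcal P_k$ is the set of lines between bus $k$ and the substation. Scalar entries of $\bX$ are written $X_{ii'}$. The quadratic form of $\bX$ is
\begin{equation}\label{eq:form}
\mb z^H\bX\mb z=\sum_k\hat{\mb z}_k^H\bB_k\hat{\mb z}_k
\end{equation}
where $\hat{\mb z}_k$ is the sum of the blocks of $\mb z$ over the subtree rooted at bus $k$. Hence $\bX$ is positive-definite. It is irreducible whenever $\bB_1$ is, because $\bX_{1k}=\bX_{k1}=\bB_1$. Vector $\bw$ captures the uncontrolled active and reactive loads. It can take any value, since $\bX$ is invertible.

A line matrix $\bB$ is called \emph{skewed} if $B_{\phi\psi}B_{\psi\phi}<0$ for some pair of phases, or if
\begin{equation*}
\gamma(\bB):=B_{12}B_{23}B_{31}-B_{21}B_{32}B_{13}\neq0 .
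\end{equation*}

\begin{remark}\label{re:physical}
Expanding the products gives
\begin{multline*}
\gamma(\bB)=-2\sqrt3\,\big(r^{12}x^{23}x^{13}+x^{12}r^{23}x^{13}\\
+x^{12}x^{23}r^{13}+3r^{12}r^{23}r^{13}\big).
\end{multline*}
A line with positive mutual resistances and non-negative mutual reactances is therefore skewed. So is every convex combination of such lines.
\end{remark}

\subsection{Local Control Rules}
Injections are confined to $\cQ:=\{\bq:|q_i|\le\bar q_i\ \forall i\}$. An \emph{operating condition} is any pair $(\bw,\bar\bq)$ with $\bar\bq\geq\mb 0$. Thus every node may host an inverter, and its limit may vary down to zero. The rule of~\cite{KZGB} is
\begin{equation}\label{eq:rule}
q_i^{t+1}=\arg\min_{|y|\le\bar q_i}\ \mu c_i|y|+\tfrac12\big(y-q_i^t+\mu u_i^t\big)^2
\end{equation}
with step size $\mu>0$ and deadbands $c_i\geq0$. Its fixed points do not depend on $\mu$. For small $\mu$ it holds that $\|\bI-\mu\bX\|_2<1$, so synchronous updates converge to a unique equilibrium $\bq^*$. The rule is \emph{deadband-free} if all $c_i=0$.

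A \emph{schedule} specifies which nodes update at each step, while the others hold their injections. In a \emph{$K$-schedule}, every node updates at least once in any $K$ consecutive steps.

The negative results on optimality use only one feature of \eqref{eq:rule}. Call a rule \emph{restoring} if there are constants $\delta\ge0$ and $\alpha>0$ such that $\bq\in\cQ$ is an equilibrium whenever every node with $\bar q_i>0$ satisfies
\begin{equation}\label{eq:restoring}
q_i=-\bar q_i\sgn(u_i),\qquad |u_i|\geq\max\{\delta,\bar q_i/\alpha\}.
\end{equation}
In words, an inverter facing a large deviation opposes it at full capacity. Rule \eqref{eq:rule} is restoring with $\delta=\max_ic_i$. The droop curves of~\cite{IEEE1547} are restoring too, whether their slopes or their saturation voltages are held fixed.

\subsection{Voltage Costs}
The voltage regulation problems of~\cite{KZGB} have the form
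\begin{equation}\label{eq:problem}
\min_{\bq\in\cQ}\ f(\bX\bq+\bw)+g(\bq).
\end{equation}
A function $f:\mathbb R^n\to\mathbb R$ \emph{explains} a rule if, under every operating condition, each equilibrium solves \eqref{eq:problem} for some real-valued $g$ with $g(-\bq)=g(\bq)$. It explains the rule \emph{strictly} if the equilibrium is moreover the only solution. The function $g$ may depend on the operating condition, but $f$ may not. A \emph{voltage cost} is any $f$ with bounded sublevel sets, which excludes trivial choices such as constants. Neither convexity nor continuity is required.

Write $\bu\rightarrow\bu'$ if, under some operating condition, an equilibrium $\bq^*\ne\mb0$ yields $\bu'$ while $-\bq^*$ yields $\bu$. The rule then selects $\bu'$ although $\bu$ was available at the same reactive cost. If $f$ explains the rule,
\begin{equation}\label{eq:revealed}
\bu\rightarrow\bu'\quad\text{implies}\quad f(\bu')\le f(\bu)
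\end{equation}
and the inequality is strict if $f$ explains it strictly.

\begin{remark}
Some restriction on the objective is needed for the question to have content. Any solution of a variational inequality minimizes a gap function~\cite{FP}, which here is $\sum_i\big(q_iu_i+c_i|q_i|+\bar q_i\max\{|u_i|-c_i,0\}\big)$. This function only restates the equilibrium conditions. It changes with the limits, and it does not rank voltage profiles.
\end{remark}

\section{Optimality of Per-Phase Rules}\label{sec:main}
\subsection{Costs and Asynchronous Stability}
Suppose the nodes in a set $\cI$ bring their own deviations to zero while all other injections are held. The profile $\bu$ then becomes $\bP_\cI\bu$, where
\begin{equation}\label{eq:reset}
\bP_\cI:=\bI-\bX\bE_\cI\bX_{\cI\cI}^{-1}\bE_\cI^\top
\end{equation}
is the \emph{reset} of $\cI$. Write $\bP_i$ for $\bP_{\{i\}}$. Let $\cS(\bX)$ be the set of finite products of $\bP_1,\ldots,\bP_n$, including $\bI$. A positive-definite matrix $\bX$ is called \emph{expansive} if $\rho(\bT)>1$ for some $\bT\in\cS(\bX)$. A symmetric one never is, because its resets are orthogonal projections in the inner product defined by $\bX^{-1}$.

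\begin{theorem}\label{th:dichotomy}
Consider the model in \eqref{eq:model}.

\noindent(a) If $\bX$ is irreducible and not expansive, some norm $f$ explains the deadband-free rule with $g=0$. Moreover, $f(\bu^t)$ is non-increasing under every schedule if $\bq^0\in\cQ$ and $\mu\le1/\tr\bX$.

\noindent(b) If $\bX$ is expansive, every restoring rule has a finite cycle
\begin{equation}\label{eq:cycle}
\bu^0\rightarrow\bu^1\rightarrow\cdots\rightarrow\bu^0 .
\end{equation}
No function explains the rule strictly, and no voltage cost explains it. If $\delta=0$, the deviations and injections in \eqref{eq:cycle} can be taken arbitrarily small.

\noindent(c) If $\bX$ is expansive, there are $K$ and $\mu_0>0$ with the following property. For every $\mu\in(0,\mu_0)$, some periodic $K$-schedule makes the deadband-free rule without limits diverge geometrically from almost every initial point. With limits, an equilibrium in the interior of $\cQ$ is unstable under that schedule.
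\end{theorem}

The bound $K$ in (c) does not grow as $\mu$ decreases. It remains to decide which feeders are expansive.

\subsection{Weakly Coupled Grids}
The symmetric part of $\bX$ depends only on the reactances, and its anti-symmetric part only on the mutual resistances. A small anti-symmetric part does no harm.

\begin{theorem}\label{th:weak}
Fix a topology and its line reactances. There is $\eta>0$ such that, if all mutual resistances are at most $\eta$ in magnitude, some norm $f$ has the following property. Under every operating condition, the equilibrium $\bq^*$ of the deadband-free rule satisfies
\begin{equation*}
f(\bX\bq+\bw)\geq f(\bX\bq^*+\bw)+\|\bq-\bq^*\|_1\quad\forall\bq\in\cQ .
\end{equation*}
\end{theorem}

The norm $f(\bu)$ is the supremum of the total reactive adjustment that a sequence of resets can spend when started from $\bu$.

\begin{remark}\label{re:quadratic}
If $\bB_1$ is skewed, no cost $\bu^\top\mb H\bu$ with symmetric $\mb H\succ\mb0$ explains the deadband-free rule. Indeed, $\bu\rightarrow\bP_i\bu$ whenever $u_i\ne0$. By \eqref{eq:revealed}, each $\bP_i$ would be an $\mb H$-orthogonal projection. Then $\mb H\bX$ would be diagonal with positive entries, and $\bB_1$ would not be skewed. Theorem~\ref{th:weak} shows that this symmetry argument does not extend even to convex costs.
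\end{remark}

\subsection{Large Grids}
The conclusion is reversed if the lines are fixed and the feeder grows.

\begin{theorem}\label{th:large}
Let $\cB$ be a compact convex set of positive-definite skewed matrices. There is $N_0$ such that $\bX$ is expansive for every feeder with $N\geq N_0$ whose line matrices lie in $\cB$. Parts (b) and (c) of Theorem~\ref{th:dichotomy} thus hold on all these feeders.
\end{theorem}

By Remark~\ref{re:physical}, the theorem covers any finite catalog of configurations with positive mutual resistances and non-negative mutual reactances, with lengths between two positive bounds. Configurations may be mixed in any order, and the mutual resistances may be arbitrarily small. The proof does not give an explicit $N_0$.

The mechanism is over-relaxation. For a line matrix $\bB$, define
\begin{equation*}
\bPi_\phi:=\frac{\bB\be_\phi\be_\phi^\top}{B_{\phi\phi}},\qquad \bR_\phi(\omega):=\bI-\omega\bPi_\phi .
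\end{equation*}
At a single bus, resetting phase $\phi$ is the map $\bR_\phi(1)$. No reset overshoots, so a lone inverter cannot realize $\omega>1$. Many inverters on one phase can. If they reset in a suitable order, each moves very little, yet together they almost reverse the sign of a voltage profile. This realizes $\bR_\phi(\omega)$ with $\omega$ close to $2$. Symmetric coupling tolerates every $\omega\in(0,2)$, but skewed coupling does not.

\begin{proposition}\label{pro:reflect}
If $\bB$ is positive-definite and skewed, some fixed product $\mb M(\omega)$ of the matrices $\bR_\phi(\omega)$ has $\rho(\mb M(\omega))>1$ for all $\omega$ near $2$.
\end{proposition}

The reversal can be carried out along a chain of buses, or among laterals that leave one bus.

\begin{proposition}\label{pro:shapes}
Let $\bB$ and $\bB_0$ be positive-definite, with $\bB$ skewed. Let $\mb G_r$ be the $r\times r$ matrix with entries $\min\{k,l\}$. For all large $r$, both
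\begin{equation*}
\mb G_r\otimes\bB\qquad\text{and}\qquad \mb 1_r\mb 1_r^\top\otimes\bB_0+\bI_r\otimes\bB
\end{equation*}
are expansive.
\end{proposition}

Every large tree has a long path or a bus with many children. Theorem~\ref{th:large} follows by locating an almost uniform copy of one of the two structures.

\begin{remark}\label{re:sharp}
Skewness cannot be dropped. If $\bB$ has no zero entries and is not skewed, let $\bL$ be diagonal with entries $1$, $B_{12}/B_{21}$, and $B_{13}/B_{31}$. These are positive, and $\bL\bB$ is symmetric. It is also positive-definite, since it is congruent to a symmetric matrix similar to $\bB$. On any feeder whose lines are positive multiples of $\bB$, the cost
\begin{equation}\label{eq:potential}
f(\bu)=\tfrac12(\bX^{-1}\bu)^\top(\bI\otimes\bL)\bX\,(\bX^{-1}\bu)
\end{equation}
is then a positive-definite quadratic with gradient $(\bI\otimes\bL)\bu$ in $\bq$. It explains \eqref{eq:rule} strictly, with a weighted $\ell_1$ cost $g$.
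\end{remark}

\section{Remedies and Their Limits}\label{sec:remedies}
\subsection{Per-Bus Processing Across Phases}
The three phases of a bus can share a clock and be processed jointly, as suggested in~\cite{KZGB}. With a $3\times3$ gain $\bL_k$ at bus $k$, the rule is
\begin{equation}\label{eq:perbus}
\bq_k^{t+1}=\big[\bq_k^t-\mu\bL_k\bu_k^t\big]_{\cQ_k}
\end{equation}
where the bracket projects onto the limits of that bus. The next result treats per-phase and per-bus resets together, and it needs only a round-robin order.

\begin{proposition}\label{pro:robin}
Let a trunk with line matrix $\bB_{\rm t}/\epsilon$ feed $m\geq2$ laterals with line matrix $\bB_{\ell}$. Partition the phases into groups, and let $\hat\bB_{\rm t}$ be the corresponding block diagonal part of $\bB_{\rm t}$. In one round, the groups are taken in turn, and each is reset at laterals $1,\ldots,m$ in this order. If $\bB_\ell\hat\bB_{\rm t}^{-1}$ has an eigenvalue $\lambda$ with $|\arg\lambda|>\pi/m$, the matrix of one round has spectral radius above one for all small $\epsilon>0$.
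\end{proposition}

\begin{proposition}\label{pro:perbus}
Consider feeders whose lines are positive multiples of two positive-definite matrices $\bB_{\rm t}$ and $\bB_\ell$.

\noindent(i) If $\bB_\ell\bB_{\rm t}^{-1}$ is diagonalizable over the reals, there is a common gain $\bL_k=\bL$ that makes \eqref{eq:perbus} a projected gradient step for a positive-definite quadratic voltage cost on every such feeder.

\noindent(ii) If $\bB_\ell\bB_{\rm t}^{-1}$ has a non-real eigenvalue, there is one such feeder on which the conclusion of Theorem~\ref{th:dichotomy}(c) holds for \eqref{eq:perbus}, with buses in place of nodes. This is so for all gains for which the eigenvalues of every $\bX_{kk}\bL_k$ have positive real parts.
\end{proposition}

Part (i) includes feeders with a single configuration. The condition on the gains in (ii) only says that each bus is stable when acting alone with a small step size.

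\subsection{Mild Asynchrony}
Instability at small step sizes requires sufficiently uneven update rates. Let $\theta\in(0,\pi/2)$ be such that
\begin{equation}\label{eq:angle}
|\imag(\mb z^H\bB_k\mb z)|\le\tan\theta\,\real(\mb z^H\bB_k\mb z)
\end{equation}
for all lines $k$ and all $\mb z\in\mathbb C^3$.

\begin{proposition}\label{pro:mild}
If $K<\cot^2(\theta/2)$ and $\mu$ is small enough, the deadband-free rule without limits converges geometrically under every $K$-schedule.
\end{proposition}

The admissible step size depends on the feeder, but the bound on $K$ depends only on the line configurations.

\section{Numerical Examples}\label{sec:examples}
The following values come from the closed forms in this paper. No simulation is involved.

\subsection{A Short Cable}
Configuration 606 of the IEEE 13-bus feeder~\cite{Kersting} is an underground cable with $x^{11}=0.4463$, $x^{22}=0.4041$, $x^{12}=0.0328$, and $r^{12}=0.3192$~$\Omega$/mile. For these values,
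\begin{equation*}
\beta:=\frac{B_{12}B_{21}}{B_{11}B_{22}}\approx-0.4222 .
\end{equation*}
Besides the eigenvalue $1$, matrix $\bR_1(\omega)\bR_2(\omega)$ has two eigenvalues with product $(1-\omega)^2$ and sum $2-2\omega+\beta\omega^2$. One of them is below $-1$ if $(2-\omega)^2+\beta\omega^2<0$, which holds for $1.213\le\omega\le2$.

A chain of $r$ equal sections realizes the value $\omega_r$ defined in \eqref{eq:omega} of the Appendix. The test vector $[10~5~4~3~2]^\top$ gives $\omega_5>1.226$. Five equal sections of this cable therefore form an expansive feeder.

\subsection{Transposed Lines}
Suppose a line has equal self reactances $x_s$ and equal mutual impedances $r_m+jx_m$. Its matrix is circulant, with eigenvalues $2(x_s-x_m)$ and $2x_s+x_m\pm3jr_m$. It satisfies \eqref{eq:angle} with $\tan\theta=3r_m/(2x_s+x_m)$. Representative values of $(x_s,x_m,r_m)$ are $(1.03,0.44,0.156)$ for an overhead line and $(0.43,0.017,0.31)$ for a cable. They give $\theta\approx10.6^\circ$ and $\theta\approx46.7^\circ$.

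By Proposition~\ref{pro:robin}, per-phase round-robin resets diverge with $18$ overhead laterals, or with $4$ cable laterals, behind a sufficiently long transposed trunk. Per-bus resets diverge with $6$ cable laterals behind a sufficiently long overhead trunk, since the two angles differ by more than $30^\circ$. On the other hand, Proposition~\ref{pro:mild} guarantees stability at small step sizes for $K\le116$ on the overhead lines, and for $K\le5$ when the cable is present.

\section{Conclusions}\label{sec:conclusions}
Under the linearized model with coupled phases, the deadband-free local rule minimizes a fixed voltage cost exactly when it tolerates asynchronous updates at small step sizes. Both properties hold on a given feeder with small mutual resistances. Both are lost on all sufficiently large feeders built from a compact convex class of skewed lines, where no restoring rule minimizes such a cost. Positive-definiteness thus secures synchronous convergence, but it does not carry these two single-phase guarantees over to multiphase grids. The destabilizing schedules are worst-case ones, and nothing is claimed about how often they arise in operation. Sharp size thresholds and the full AC model remain to be studied.

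\appendix
The following observation is used several times.

\smallskip
\noindent(O) \emph{Suppose a linear map changes $\bu$ only along the columns of $\bX\bE_\cI$, and multiplies $\bu_\cI$ by a matrix of spectral radius below one. Then its powers converge to $\bP_\cI$.}
\smallskip

\noindent Indeed, the iterates equal $\bu^0+\bX\bE_\cI\bX_{\cI\cI}^{-1}(\bu_\cI^t-\bu_\cI^0)$, and $\bu_\cI^t\to\mb0$.

\begin{lemma}\label{le:closure}
Let $\bX$ be positive-definite, and let $\cC(\bX)$ be the closed convex hull of $\cS(\bX)$.

\noindent(i) The set $\cC(\bX)$ is closed under products and contains every $\bP_\cI$. If one of its members has spectral radius above one, $\bX$ is expansive.

\noindent(ii) Expansiveness is preserved by positive scaling and by small perturbations. If a principal submatrix or a Schur complement of $\bX$ is expansive, so is $\bX$.

\noindent(iii) If $\bX$ is irreducible, $\cS(\bX)$ spans all $n\times n$ matrices.
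\end{lemma}

\begin{IEEEproof}
(i) Closure under products follows from bilinearity and continuity. For small $\mu$, matrix $\bI-\mu\bX\bE_\cI\bE_\cI^\top$ is a convex combination of $\bI$ and the $\bP_i$. Its powers tend to $\bP_\cI$ by (O).

If $\bX$ is not expansive, then $|\tr\bT|\le n$ on $\cS(\bX)$, and hence on $\cC(\bX)$. For $\bT\in\cC(\bX)$ with eigenvalues $\lambda_i$, the function $\sum_i(1-\lambda_iz)^{-1}=\sum_{k\geq0}z^k\tr\bT^k$ then has no pole in $|z|<1$. Thus $\rho(\bT)\le1$.

(ii) Resets are unchanged by scaling and are continuous in $\bX$. For $\cI\subseteq\cJ$, the reset $\bP_\cI$ transforms $\bu_\cJ$ by the corresponding reset of $\bX_{\cJ\cJ}$. So eigenvalues of products for $\bX_{\cJ\cJ}$ are eigenvalues of products for $\bX$. On the invariant subspace $\bu_\cI=\mb0$, the map $\bP_{\cI\cup\{i\}}$ is the reset of node $i$ for the Schur complement of $\bX_{\cI\cI}$. Now apply (i).

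(iii) The span is an algebra containing every $\bX\be_i\be_i^\top$. Multiply these matrices along a path from $i$ to $i'$ in the graph of nonzero entries of $\bX$. The result is a nonzero multiple of $\bX\be_i\be_{i'}^\top$, and these matrices form a basis.
\end{IEEEproof}

\begin{lemma}\label{le:schedule}
Partition the nodes into units. Let unit $\cI$ update by $\bq_\cI\leftarrow\bq_\cI-\mu\bL_\cI\bu_\cI$, where the eigenvalues of $\bX_{\cI\cI}\bL_\cI$ have positive real parts. Suppose a product of unit resets has spectral radius above one. Then there are $K$ and $\mu_0>0$ such that, for each $\mu\in(0,\mu_0)$, the one-period matrix of some periodic $K$-schedule has spectral radius above one.
\end{lemma}

\begin{IEEEproof}
Put $\bG_\cI:=\bX\bE_\cI\bL_\cI\bE_\cI^\top$. By (O), $\exp(-\tau\bG_\cI)\to\bP_\cI$ as the integer $\tau$ grows. Choose $\tau$ large and then $K$ large. The spectral radius of the product stays above one when each factor $\bP_\cI$ is replaced by
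\begin{equation}\label{eq:stage}
\exp\Big(-\tau\Big(\bG_\cI+\frac1K\sum_{\cI'\neq\cI}\bG_{\cI'}\Big)\Big).
\end{equation}
Consider $K$ steps in which $\cI$ always updates and the other units update only at the last step. Their matrix is $\bI-\mu(K\bG_\cI+\sum_{\cI'\ne\cI}\bG_{\cI'})+O(\mu^2)$. Its $\lceil\tau/(\mu K)\rceil$-th power tends to \eqref{eq:stage} as $\mu\to0$. Concatenating these stages gives one period of the schedule.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:dichotomy}]
(a) It holds that $|\tr(\bT'\bT)|\le n$ for all $\bT,\bT'\in\cS(\bX)$. By Lemma~\ref{le:closure}(iii), $\cS(\bX)$ is bounded. Hence $f(\bu):=\sup_{\bT\in\cS(\bX)}\|\bT\bu\|_2$ is a norm with $f(\bP_i\bu)\le f(\bu)$.

Under any schedule, one step from $\bq^t\in\cQ$ changes $q_i$ by $-\mu s_iu_i^t$ for some $s_i\in[0,1]$. With $p_i:=\mu s_iX_{ii}$,
\begin{equation}\label{eq:convex}
\bu^{t+1}=\Big(1-\sum_ip_i\Big)\bu^t+\sum_ip_i\bP_i\bu^t .
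\end{equation}
This is a convex combination if $\mu\tr\bX\le1$, so $f$ does not increase. Start the synchronous rule at any $\bq\in\cQ$ with a small step size. It converges to $\bq^*$, and thus $f(\bX\bq^*+\bw)\le f(\bX\bq+\bw)$.

(b) Take a minimal set $\cJ$ for which $\mb Y:=\bX_{\cJ\cJ}$ is expansive. Then $|\cJ|\ge2$ and $\mb Y$ is irreducible. Otherwise all its resets would be block triangular, and one of its diagonal blocks would be expansive.

Let $\bP$ be the reset for $\mb Y$ of all nodes but one. It has rank one. By Lemma~\ref{le:closure}(iii), the matrices $\bT_1\bP\bT_2$ with $\bT_1,\bT_2\in\cS(\mb Y)$ span all matrices. Suppose $|\tr(\bP\bT)|\le1$ for all $\bT\in\cS(\mb Y)$. Then $|\tr(\bT_1\bP\bT_2\bT)|=|\tr(\bP\bT_2\bT\bT_1)|\le1$, so $\cS(\mb Y)$ is bounded, a contradiction. Hence, for some $\bT\in\cS(\mb Y)$,
\begin{equation*}
\det\big(\bI-(\bP\bT)^2\big)=1-(\tr\bP\bT)^2<0 .
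\end{equation*}

By (O), each reset of $\mb Y$ is a limit of powers of $(\bI+\alpha\mb Y\bE_\cI\bE_\cI^\top)^{-1}$. Approximate the resets in $(\bP\bT)^2$ in this way, and replace the zero diagonal entries of each $\alpha\bE_\cI\bE_\cI^\top$ by small positive numbers. This gives diagonal matrices $\mb 0\prec\bD_l\preceq\alpha\bI$ for which
\begin{equation*}
\mb N(s):=(\bI+s\mb Y\bD_L)^{-1}\cdots(\bI+s\mb Y\bD_1)^{-1}
\end{equation*}
satisfies $\det(\bI-\mb N(1))<0$. In particular, $\mb N(1)$ has a real eigenvalue above one. For small $s>0$, matrix $\bI-\mb N(s)=s\mb Y\sum_l\bD_l+O(s^2)$ has positive determinant. So $\mb N(s_0)$ has the eigenvalue one for some $s_0\in(0,1)$.

Suppose the $l$-th factor of $\mb N(s)$ maps $\bu_\cJ\neq\mb0$ to $\bu'_\cJ$. Define
\begin{equation*}
\bq^*:=-\tfrac s2\bE_\cJ\bD_l\bu'_\cJ,\quad \bar q_i:=|q_i^*|,\quad \bw:=\bu+\bX\bq^* .
\end{equation*}
Then $\bq^*\ne\mb0$, and $-\bq^*$ yields $\bu$. The injection $\bq^*$ yields $\bu':=\bu+2\bX\bq^*$, whose entries on $\cJ$ are the given $\bu'_\cJ$. Condition \eqref{eq:restoring} holds if the nonzero entries of $\bu'_\cJ$ are at least $\delta$ in magnitude. In that case $\bu\rightarrow\bu'$.

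Start from an eigenvector of $\mb N(s_0)$ for the eigenvalue one, extended by zeros outside $\cJ$. Scale it so that the last requirement holds in all $L$ steps; if $\delta=0$, any positive scale will do. After $L$ steps $\bu_\cJ$ has returned. As $\mb Y$ is invertible, the injections $\bq^*$ sum to zero, so all of $\bu$ has returned. This is \eqref{eq:cycle}, and by \eqref{eq:revealed} no function explains the rule strictly.

Start instead from a suitably scaled eigenvector of $\mb N(1)$ for its eigenvalue above one, and repeat the $L$ steps forever. This gives an unbounded chain along which an explaining function cannot increase. Such a function has an unbounded sublevel set.

(c) Apply Lemma~\ref{le:schedule} with single nodes as units. Initial points outside a proper affine subspace then diverge geometrically. Near an interior equilibrium the limits are inactive over one period, so the same linear map governs the dynamics there.
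\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:weak}]
Write $\bX=\mb S+\mb A$, where $\mb S\succ\mb 0$ is symmetric and fixed, and $\mb A$ is anti-symmetric with $\|\mb A\|_2\le1$. For a node set $\cJ$, a \emph{$\cJ$-path} is a pair of continuous, piecewise linear functions $\bq,\bw:[0,T]\to\mathbb R^{\cJ}$ such that $\bu:=\bX_{\cJ\cJ}\bq+\bw$ satisfies $u_i\dot q_i\le0$ almost everywhere for all $i\in\cJ$. Over any time interval, put
\begin{equation*}
V:=\!\int\!\|\dot\bq\|_1,\quad W:=\!\int\!\|\dot\bw\|_1,\quad F:=\!\int\!\sum_i|u_i\dot q_i| .
\end{equation*}
The claim is that, for $\|\mb A\|_2$ small enough, all $\cJ$-paths obey
\begin{align}
V&\le C\big(\|\bu(0)\|_\infty+W\big)\label{eq:V1}\\
V&\le C\big(\sqrt F+W\big).\label{eq:V2}
\end{align}
Here and below, $C$ denotes positive constants that depend only on $\mb S$ and $|\cJ|$. The proof is by induction on $|\cJ|$, the empty set being trivial.

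\emph{Step 1.} An \emph{epoch} starts at a time $t_0$ with $\nu:=\|\bu(t_0)\|_\infty>0$. It ends when $\|\bu-\bu(t_0)\|_\infty$ first reaches $\nu/2$, in which case it is \emph{complete}, or else at time $T$. In this step, $V,W,F$ refer to one epoch.

Choose $i$ with $|u_i(t_0)|=\nu$. During the epoch $u_i$ keeps its sign and $|u_i|\geq\nu/2$. So $q_i$ is monotone, and its variation $V_i$ is at most $2F/\nu$. Monotonicity and $\bq=\bX_{\cJ\cJ}^{-1}(\bu-\bw)$ also give $V_i\le C(\nu+W)$. Since $\min\{F/\nu,\nu\}\le\sqrt F$, it follows that $V_i\le C(\sqrt F+W)$.

The other coordinates form a $(\cJ\setminus\{i\})$-path once the effect of $q_i$ is included in the load. That load has variation at most $W+CV_i$. The induction hypothesis \eqref{eq:V2} gives
\begin{equation}\label{eq:epoch1}
V\le C(\sqrt F+W).
\end{equation}
Combining this with $F\le\frac32\nu V$ yields
\begin{equation}\label{eq:epoch2}
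V\le C(\nu+W).
\end{equation}
For a complete epoch, $\nu/2\le C(V+W)$. Hence
\begin{equation}\label{eq:epoch3}
\nu\le C(\sqrt F+W),\qquad \nu^2\le C(F+\nu W).
\end{equation}

\emph{Step 2.} Let $E:=\frac12\bu^\top\mb S_{\cJ\cJ}^{-1}\bu$. Then
\begin{equation*}
\dot E=\bu^\top\dot\bq+\bu^\top\mb S_{\cJ\cJ}^{-1}(\mb A_{\cJ\cJ}\dot\bq+\dot\bw).
\end{equation*}
Over a complete epoch, \eqref{eq:epoch2} and \eqref{eq:epoch3} give
\begin{align*}
\Delta E&\le-F+C\nu(\|\mb A\|_2V+W)\\
&\le-\nu^2/C+C\|\mb A\|_2\nu^2+C\nu W .
\end{align*}
For small $\|\mb A\|_2$ the middle term is absorbed by the first. At both ends of the epoch $\sqrt E$ lies between $\nu/C$ and $C\nu$. Therefore $\Delta\sqrt E\le-\nu/C+CW$.

\emph{Step 3.} If $\bu$ never vanishes, $[0,T]$ splits into finitely many epochs. Summing the last bound shows that the values $\nu$ of the complete epochs add up to at most $C(\|\bu(0)\|_\infty+W)$. For a final incomplete epoch, $\nu$ equals $\|\bu(0)\|_\infty$ or is at most $3/2$ times the previous value. Summing \eqref{eq:epoch2} proves \eqref{eq:V1}.

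In general, the zero set of $\bu$ consists of finitely many points and intervals. On these intervals $\dot\bq=-\bX_{\cJ\cJ}^{-1}\dot\bw$. On each remaining interval, apply \eqref{eq:V1} to compact subintervals and pass to the limit. All of these intervals, except possibly the first, start at a zero of $\bu$. Adding up gives \eqref{eq:V1} in general.

Finally, \eqref{eq:V2} follows from \eqref{eq:V1} if $\bu(0)=\mb0$. It follows from \eqref{eq:epoch1} if the first epoch is incomplete, and from \eqref{eq:V1} and \eqref{eq:epoch3} if it is complete. This closes the induction.

\emph{Step 4.} Define
\begin{equation*}
f(\bu):=\sup_{L,\,i_1,\ldots,i_L}\ \sum_{l=1}^L\frac{|\be_{i_l}^\top\bP_{i_{l-1}}\cdots\bP_{i_1}\bu|}{X_{i_li_l}} .
\end{equation*}
A linearly interpolated sequence of resets is a path with constant load, and the sum above is its $V$. So $f$ is finite by \eqref{eq:V1}. It is a supremum of seminorms, and it satisfies $f(\bu)\geq|u_i|/X_{ii}+f(\bP_i\bu)$. Hence it is a norm. By \eqref{eq:convex},
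\begin{equation*}
f(\bu^{t+1})\le f(\bu^t)-\|\bq^{t+1}-\bq^t\|_1 .
\end{equation*}
Sum this along the synchronous trajectory from $\bq$ to $\bq^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:reflect}]
By continuity it suffices to treat $\omega=2$. Each $\bPi_\phi$ is a rank-one idempotent. Thus $\bR_\phi:=\bR_\phi(2)$ is its own inverse and has determinant $-1$.

If $\gamma(\bB)\ne0$, take $\mb M=\bR_1\bR_2\bR_3$, so that $\mb M^{-1}=\bR_3\bR_2\bR_1$. Only the cubic terms of the two traces differ, and
\begin{equation*}
\tr\mb M-\tr\mb M^{-1}=-\frac{8\gamma(\bB)}{B_{11}B_{22}B_{33}}\neq0 .
\end{equation*}
If $\rho(\mb M)\le1$, then $|\det\mb M|=1$ puts all eigenvalues on the unit circle. Since $\mb M$ is real, the two traces would be equal.

If $B_{\phi\psi}B_{\psi\phi}<0$, take $\mb M=\bR_\phi\bR_\psi$. It fixes the remaining canonical vector. Its other two eigenvalues have product one and sum $-2+4B_{\phi\psi}B_{\psi\phi}/(B_{\phi\phi}B_{\psi\psi})<-2$. One of them is therefore below $-1$.
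\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:shapes}]
By Lemma~\ref{le:closure}(ii), it suffices to find one $r$ for each family. For a square matrix $\mb U$, define
\begin{equation*}
\Phi_\phi(\mb U):=\bI\otimes(\bI-\bPi_\phi)+\mb U\otimes\bPi_\phi .
\end{equation*}
This map preserves products and convex combinations. If $\mb U\mb g=(1-\omega)\mb g$, then
\begin{equation}\label{eq:tensor}
\Phi_\phi(\mb U)(\mb g\otimes\mb z)=\mb g\otimes\bR_\phi(\omega)\mb z .
\end{equation}
By Proposition~\ref{pro:reflect}, a product of the $\Phi_\phi(\mb U)$ thus has spectral radius above one if $\mb U$ has a real eigenvalue close enough to $-1$.

\emph{Chain.} For $\mb G_r\otimes\bB$, resetting phase $\phi$ of bus $k$ equals $\Phi_\phi$ applied to the $k$-th reset of $\mb G_r$. So $\Phi_\phi$ maps $\cC(\mb G_r)$ into $\cC(\mb G_r\otimes\bB)$.

Use the coordinates $y_k:=u_k-u_{k-1}$, with $u_0:=0$. The $k$-th reset of $\mb G_r$ subtracts from $y_1,\ldots,y_k$ their mean. This is an orthogonal projection $\mb Q_k$. Apply $\mb Q_r,\ldots,\mb Q_1$ in this order. The resets before $\mb Q_k$ shift the first $k$ entries by a common amount, and those after it leave entry $k$ alone. Hence
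\begin{equation*}
\mb Q_1\cdots\mb Q_r=\bI-\mb C,\qquad(\mb C\mb y)_k:=\frac{y_1+\cdots+y_k}{k}.
\end{equation*}
The opposite sweep is the transpose $\bI-\mb C^\top$. The average of the two sweeps lies in $\cC(\mb G_r)$. It is a symmetric contraction with eigenvalue $1-\omega_r$, where
\begin{equation}\label{eq:omega}
\omega_r:=\max_{\mb y\ne\mb0}\frac{\mb y^\top\mb C\mb y}{\mb y^\top\mb y}\le2 .
\end{equation}
For $y_k=k^{-1/2}$, it holds that $(\mb C\mb y)_k\geq2k^{-1/2}-2k^{-1}$. Thus $\mb y^\top\mb C\mb y\geq2\sum_{k\le r}k^{-1}-2\sum_{k\le r}k^{-3/2}$, and $\omega_r\to2$. Lemma~\ref{le:closure}(i) completes this case.

\emph{Laterals.} Take $r=2mp$, and divide the laterals into $2m$ bundles of size $p$. Only resets of one phase on two entire bundles will be used. They preserve the profiles that are constant on each bundle. Write the common value on bundle $k$ as $\bu_k=\bh+\bd_k$.

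Let a reset of phase $\phi$ on bundles $k$ and $l$ inject $a_k$ and $a_l$ per lateral. Then
\begin{align*}
a_k-a_l&=-\be_\phi^\top(\bd_k-\bd_l)/B_{\phi\phi}\\
a_k+a_l&=-\be_\phi^\top(2\bh+\bd_k+\bd_l)/(2pB_{0,\phi\phi}+B_{\phi\phi}).
\end{align*}
Lift the reset to the variables $(\bh,\bd)$ by adding $a_k\bB\be_\phi$ to $\bd_k$, $a_l\bB\be_\phi$ to $\bd_l$, and $p(a_k+a_l)\bB_0\be_\phi$ to $\bh$. Lifted maps fix every $(\bh,\bd)$ with $\bu=\mb0$. So any eigenvalue other than one of a lifted product is an eigenvalue of the actual product.

As $p\to\infty$, the lifted map converges to a block triangular map. In the limit, $\bd$ is multiplied by $\Phi_\phi(\mb A_{kl})$, where $\mb A_{kl}$ replaces entries $k$ and $l$ by their mean. It remains to find a product of such averagings with an eigenvalue near $-1$.

Label the bundles $(1,k)$ and $(2,k)$, with $k$ taken modulo $m$. At stage $s=1,\ldots,m$, average $(1,k+s)$ with $(2,k)$ for every $k$. Call the resulting product $\mb U$. Start with the value $\zeta^k$ at both $(1,k)$ and $(2,k)$, where $\zeta:=e^{2\pi j/m}$. By induction, after stage $s$ the entries $(1,k+s)$ and $(2,k)$ both equal $(\frac{1+\zeta}2)^s\zeta^k$. Hence $\mb U$ has the eigenvalue
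\begin{equation*}
\Big(\frac{1+\zeta}2\Big)^m=-\cos^m\frac\pi m
\end{equation*}
which tends to $-1$. Choose $m$ large and then $p$ large, and apply \eqref{eq:tensor} and Lemma~\ref{le:closure}(i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:large}]
For either family in Proposition~\ref{pro:shapes}, with $\bB_0$ fixed, one value $r\geq2$ serves all $\bB\in\cB$. Indeed, by Lemma~\ref{le:closure}(ii), the sets of matrices served by $r$ are relatively open and increase with $r$. They cover the compact set $\cB$.

Suppose there is a sequence of non-expansive feeders with lines in $\cB$ and $N\to\infty$. After passing to a subsequence, one of two cases applies.

\emph{(c1) The depths are bounded.} Then some bus $k\ne0$ has a number of children that tends to infinity. The block $\bX_{kk}$ is a sum of boundedly many members of $\cB$. It may be assumed to converge to a positive-definite $\bB_0$. Choose $r$ for this $\bB_0$.

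By compactness and the pigeonhole principle, $r$ children can be selected whose line matrices converge, along a subsequence, to a common $\bB\in\cB$. By \eqref{eq:model}, the principal submatrix of $\bX$ on these children tends to $\mb1_r\mb1_r^\top\otimes\bB_0+\bI_r\otimes\bB$. This limit is expansive, which contradicts Lemma~\ref{le:closure}(ii).

\emph{(c2) The depths tend to infinity.} Choose $r$ for the chain. Each feeder has $r^J$ consecutive lines on a path descending from bus $1$, with $J\to\infty$. Split this path into $r$ segments with equally many lines, split each of them in the same way, and continue for $J$ levels. For a segment $\sigma$, let $\bar\bB_\sigma$ be the mean of its line matrices. It lies in $\cB$ by convexity.

Regard the segment means at each level as a function of the line. The differences between successive levels are orthogonal. Their mean squared Frobenius norms therefore add up to at most $\Delta^2$, where $\Delta$ is the diameter of $\cB$. So some segment $\sigma$, with parts $\sigma_1,\ldots,\sigma_r$, satisfies
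\begin{equation*}
\frac1r\sum_{e=1}^r\|\bar\bB_{\sigma_e}-\bar\bB_\sigma\|_F^2\le\frac{\Delta^2}J .
\end{equation*}
Let $k_0$ be the bus at the upstream end of $\sigma$, and $k_e$ the bus at the downstream end of $\sigma_e$. Take the principal submatrix of $\bX$ on $k_0,\ldots,k_r$. All blocks in its first block row and column equal $\bX_{k_0k_0}$. The Schur complement of this block thus has $(l,l')$ block
\begin{equation*}
|\sigma_1|\sum_{e\le\min\{l,l'\}}\bar\bB_{\sigma_e}
\end{equation*}
where $|\sigma_1|$ is the number of lines in one part. After division by $|\sigma_1|$, a subsequence converges to $\mb G_r\otimes\bB$ for some $\bB\in\cB$. This limit is expansive, which again contradicts Lemma~\ref{le:closure}(ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:robin}]
It suffices to follow the voltages of the laterals. Lift them as $\bu_k=\bh+\bd_k$, as in the proof of Proposition~\ref{pro:shapes}. Resetting group $\cI$ at lateral $k$ adds $\bB_{\rm t}\bE_\cI\mb y$ to $\bh$ and $\epsilon\bB_\ell\bE_\cI\mb y$ to $\bd_k$, where
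\begin{equation*}
\mb y:=-(\bB_{{\rm t},\cI\cI}+\epsilon\bB_{\ell,\cI\cI})^{-1}(\bh+\bd_k)_\cI .
\end{equation*}
The lifted matrix $\bT(\epsilon)$ of one round is analytic near $\epsilon=0$.

At $\epsilon=0$, vector $\bd$ is unchanged. Vector $\bh+\bd_m$ is multiplied by the product $\boldsymbol\Omega$ of the group resets of $\bB_{\rm t}$. Suppose $\boldsymbol\Omega\mb z=\mb z$. Each group is reset once and $\bB_{\rm t}$ is invertible, so all injections vanish, and hence $\mb z=\mb0$. Therefore one is a semisimple eigenvalue of $\bT(0)$, with eigenprojection $(\bh,\bd)\mapsto(-\bd_m,\bd)$.

Start from $\bh=-\bd_m$ at $\epsilon=0$, and put $\bd_0:=\bd_m$. The reset of group $\cI$ at lateral $k$ has $\mb y=\bB_{{\rm t},\cI\cI}^{-1}(\bd_{k-1}-\bd_k)_\cI$. These vectors sum to zero over $k$, so $\bh$ returns to $-\bd_m$ after each group. The compression of $\bT'(0)$ to the eigenspace is thus
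\begin{equation*}
\bd_k\mapsto\bB_\ell\hat\bB_{\rm t}^{-1}(\bd_{k-1}-\bd_k).
\end{equation*}
For each eigenvalue $\xi$ of this compression, $\bT(\epsilon)$ has an eigenvalue $1+\epsilon\xi+o(\epsilon)$; see~\cite[Sec.~II.2.3]{Kato}. By conjugation, take $\arg\lambda\in[-\pi,-\pi/m)$. Then $\xi=\lambda(e^{2\pi j/m}-1)$ is such an eigenvalue. Its argument $\frac\pi2+\frac\pi m+\arg\lambda$ lies in $(-\frac\pi2,\frac\pi2)$, so $\real\xi>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:perbus}]
(i) Write $\bB_{\rm t}^{-1}\bB_\ell=\mb V\bD\mb V^{-1}$ with $\mb V$ real and $\bD$ real diagonal. An eigenpair satisfies $\mb z^\top\bB_\ell\mb z=\lambda\mb z^\top\bB_{\rm t}\mb z$, so $\bD\succ\mb0$. Take $\bL:=(\mb V\mb V^\top)^{-1}\bB_{\rm t}^{-1}$. Then $\bL\bB_{\rm t}=\mb V^{-\top}\mb V^{-1}$ and $\bL\bB_\ell=\mb V^{-\top}\bD\mb V^{-1}$ are symmetric and positive-definite. By \eqref{eq:model} and \eqref{eq:form}, so is $(\bI\otimes\bL)\bX$. The cost in \eqref{eq:potential} has the required gradient.

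(ii) Apply Proposition~\ref{pro:robin} with a single group and large $m$. Then apply Lemma~\ref{le:schedule} with buses as units.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pro:mild}]
By \eqref{eq:form}, matrix $\bX$ satisfies \eqref{eq:angle} as well. For real $\tau$ and any $\mb y$, let $\mb z:=(j\tau\bI+\bX)^{-1}\mb y$ and $\bu:=\bX\mb z$. Then
\begin{equation*}
\bu^H\mb y=\|\bu\|_2^2+j\tau\,\mb z^H\bX^\top\mb z .
\end{equation*}
The last term is zero or has argument within $\theta$ of $\pm\pi/2$. Thus $|\bu^H\mb y|\geq\cos\theta\,\|\bu\|_2^2$, and
\begin{equation*}
\|(j\tau\bI+\bX)^{-1}\bX\|_2\le1/\cos\theta\quad\text{for all real }\tau .
\end{equation*}

Let $\kappa:=(K-1)/(K+1)$. The hypothesis says that $\kappa<\cos\theta$. The bounded real lemma~\cite{BEFB} states the following: if $-\bX$ is Hurwitz and $\kappa\sup_\tau\|(j\tau\bI+\bX)^{-1}\bX\|_2<1$, there is a symmetric $\mb H\succ\mb0$ for which $\mb H\bX(\bI+\boldsymbol\Delta)$ is positive-definite whenever $\|\boldsymbol\Delta\|_2\le\kappa$.

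Any $K$ consecutive steps multiply $\bu$ by $\bI-\mu\bX\bD+O(\mu^2)$, where $\bD$ is diagonal with entries in $[1,K]$. Such a matrix has the form $\bD=\frac{K+1}2(\bI+\boldsymbol\Delta)$ with $\|\boldsymbol\Delta\|_2\le\kappa$. There are finitely many update patterns of length $K$. For small $\mu$, all of them strictly contract $\bu^\top\mb H\bu$.
\end{IEEEproof}

\end{document}
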